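# Privacy Profiles under Reversible Updates: Sharp Group Privacy for Random Groups

Claude

*Autonomous unpublished manuscript*

## Abstract

The worst-case privacy of a group of $t$ records is given by the $t$-fold T-convolution of a mechanism's privacy profile. We study the average case, in which a database is changed by $t$ steps of a stationary reversible Markov chain. The records may be dependent, and the attacker knows both databases. For every symmetric profile and every even $t$, we show that the attacker's largest possible advantage and largest possible area under the ROC curve are exactly those of $t$-fold *mechanism* composition. This identity can fail at every other interior point of the profile. For $(\epsilon,\delta)$-private mechanisms it extends to the entire profile in the limit $\epsilon\sqrt t\to y$, $t\delta\to0$. For pure privacy and a group determined by independent fair coins, it extends to the entire profile at every group size. For symmetric log-concave noise satisfying a moment condition, we bound the limiting tail from both sides in a high-privacy range. Under Gaussian privacy this tail is exponential rather than Gaussian.

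## 1 Introduction

A guarantee of differential privacy (DP) weakens when a mechanism is run several times, and also when several records change. These two effects follow different rules. Running a $\mu$-Gaussian private mechanism $t$ times gives the parameter $\mu\sqrt t$, whereas changing $t$ records gives $\mu t$ (Dong et al., 2022). Glasserman shows that the second rule is an operation on privacy profiles, the T-convolution, and takes care to separate it from the first. He also observes that his condition for attaining the group bound, an alignment of likelihood ratios, is very strong.

This raises the question of what happens when the $t$ changes are not coordinated. A random set of records may be redrawn, members of a survey may be exchanged for nonmembers, or a network may fluctuate in equilibrium. We model all of these as $t$ steps of a stationary reversible Markov chain on databases. A mechanism is run once, on either the first or the last database, and an attacker who knows both must decide which. The mechanism may combine the records in any way it likes, so the problem has no evident product structure.

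Our main result is that mechanism composition nevertheless gives the exact answer for two standard measures of an attack, its advantage and its area under the ROC curve (AUC). This holds for every symmetric privacy profile and every even $t$, with no loss in constants and no mixing assumption.

A square-root law is known for independent records, up to constants or logarithmic factors. Dwork et al. (2015) and Cummings et al. (2016) prove versions for pure DP. Rogers et al. (2016), Bun et al. (2023) and Ghazi et al. (2023) treat approximate DP, and the last of these applies the law to user-level privacy. Rogers et al. also show that their max-information bound can fail for dependent records. Kontorovich et al. (2022) obtain generalization under a weak dependence condition. Steinke et al. (2023) compare an attacker's guesses about independent bits with randomized response. To our knowledge, the exact value for general profiles was not known even for independent records.

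We borrow tools from two other fields. The Fourier representation in Section 3 is the option pricing formula of Lewis (2001). It appears as a kernel identity in Vedaldi & Zisserman (2012), and Zhu et al. (2022) use related transforms for privacy accounting. We combine it with a spectral argument of the kind Ball (1992) used for Markov chains in Hilbert space. Ball's inequality, applied to the Hellinger distance, already gives the order $\mu\sqrt t$ for the Gaussian advantage, but it does not give exact values. Sections 4 and 5 draw on the forward-backward decomposition of Lyons & Zheng (1988), as used by Naor et al. (2006).

Our contributions are as follows:

- For even $t$, we determine the worst-case advantage and AUC against a random group for every symmetric profile (Theorem 1).
- For $(\epsilon,\delta)$-DP, we determine the whole worst-case profile in the limit $\epsilon\sqrt t\to y$, $t\delta\to0$. We also give a finite-$t$ bound, which yields max-information bounds for dependent records (Theorem 2 and Corollary 1). For pure DP and independent fair coins, the whole profile is exact at every group size (Theorem 3).
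- For log-concave profiles, we quantify how much heavier the tail can be than under composition (Theorem 4).

Section 2 sets up the problem, and Sections 3–5 take these results in order. Section 6 concludes. The longer proofs are in the appendices.

## 2 Preliminaries: Privacy Profiles and Random Groups

For probability measures $P,Q$ with densities $p,q$, the privacy profile is
$$\delta_{P,Q}(K)=\sup_A\{Q(A)-KP(A)\}=\int(q-Kp)^+,\qquad K\ge0.$$
It satisfies
$$\delta_{Q,P}(K)=1-K+K\delta_{P,Q}(1/K),\tag{1}$$
and it is *symmetric* if $\delta_{P,Q}=\delta_{Q,P}$.

The value $\delta(1)$ is the total variation distance. It equals the attacker's *advantage*, the largest difference between true and false positive rates. The profile determines the tradeoff function through $T(\alpha)=\sup_K\{1-\delta(K)-K(1-\alpha)\}$ (Glasserman, Lemma 2). The area under the optimal ROC curve is $\mathrm{AUC}(\delta)=1-\int_0^1T$. It is increasing in $\delta$ and continuous under uniform convergence.

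We use two operations on profiles. The first is *mechanism composition*: $\delta_1\otimes\delta_2$ is the profile of the product of two pairs with profiles $\delta_1$ and $\delta_2$. It depends only on these profiles and is increasing in each (Dong et al., 2022, Section 3). The second is the *T-convolution*
$$\delta_1\bullet\delta_2(K)=\inf_{\eta\ge0}\{\delta_1(\eta)+\eta\delta_2(K/\eta)\},$$
which originates in Tehranchi (2020). Proposition 4 of Glasserman states that, for mutually absolutely continuous $P,Q,R$,
$$\delta_{P,R}\le\delta_{Q,R}\bullet\delta_{P,Q},\tag{2}$$
with equality if $dQ/dR$ is an increasing function of $dP/dQ$.

Write $\delta_G(\cdot,y)$ for the profile of $(N(0,1),N(y,1))$. By Glasserman's equation (24),
$$\delta_G(\cdot,y_1)\bullet\delta_G(\cdot,y_2)=\delta_G(\cdot,y_1+y_2).\tag{3}$$
Write $\mathrm{rr}_\epsilon$ for the profile of randomized response, which reports a bit correctly with odds $e^\epsilon$. Since $\delta_{P,Q}(K)=\mathbb E_Q(1-Kp/q)^+$ is the expectation of a bounded continuous function of the log-likelihood ratio, the central limit theorem gives
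$$\mathrm{rr}_\epsilon^{\otimes t}(K)\to\delta_G(K,y)\quad\text{as }t\to\infty,\ \epsilon\sqrt t\to y.\tag{4}$$

Let $\mathcal X$ be a countable collection of databases with a symmetric neighbor relation $\simeq$. A mechanism $M$ assigns to each $x$ a density $m_x(\omega)$ with respect to a common measure $\lambda$. It is *$\delta$-private*, for a symmetric profile $\delta$, if $\delta_{M(x),M(x')}\le\delta$ whenever $x\simeq x'$. It is $(\epsilon,\delta_0)$-DP if $\delta_{M(x),M(x')}(e^\epsilon)\le\delta_0$ whenever $x\simeq x'$.

**Definition 1.** *A* reversible update process *is a Markov chain $X_0,X_1,\dots$ on $\mathcal X$ whose initial law $\pi$ and transition matrix $\Pi$ satisfy $\pi(x)\Pi(x,x')=\pi(x')\Pi(x',x)$, and which at each step stays in place or moves to a neighbor.*

For instance, take any joint law $\pi$ for $n$ records, choose a record uniformly, and redraw it from its conditional law given the rest. Here $\Pi$ is an average of orthogonal projections on $L^2(\pi)$, so it is positive semidefinite. Another example starts from a simple random sample and exchanges a uniformly chosen member for a uniformly chosen nonmember.

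**Definition 2.** *The* average group profile *is*
$$\bar\delta_t(K)=\mathbb E\big[\delta_{M(X_t),M(X_0)}(K)\big].$$
*For a symmetric profile $\delta$, let $\Delta_t(K)$ be the supremum of $\bar\delta_t(K)$ over all $(\mathcal X,\simeq)$, all reversible update processes, and all $\delta$-private mechanisms.*

Let $Q_0$ and $Q_t$ be the laws of $(Y,X_0,\dots,X_t)$ when $Y\sim M(X_0)$ and when $Y\sim M(X_t)$, respectively. Then $\bar\delta_t=\delta_{Q_t,Q_0}$, so $\bar\delta_t$ is the profile faced by an attacker who sees the whole path. Time reversal exchanges $Q_0$ and $Q_t$, so $\bar\delta_t$ is symmetric. Ordinary group privacy gives $\bar\delta_t\le\delta^{\bullet t}$.

**Example:** (Bit flips). Let $\pi$ be uniform on $\{-1,1\}^n$, and flip a uniformly chosen bit at each step. Given a symmetric $\delta$, choose a pair $(P_{-1},P_1)$ with that profile, and let $M(x)=P_{x_1}\times\dots\times P_{x_n}$. This mechanism is $\delta$-private. The $t$ flipped bits are distinct with probability at least $1-t^2/(2n)$, so
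$$\bar\delta_t\to\delta^{\otimes t}\quad\text{uniformly as }n\to\infty.\tag{5}$$

## 3 Random Groups and Mechanism Composition

The mechanism in (5) treats each record separately. We now show that no interaction among records, and no dependence in the data, can increase the attacker's advantage or AUC.

### 3.1 A Fourier Representation

For a pair $(P,Q)$ and $\xi\in\mathbb R$, define
$$H(\xi)=\int q^{1/2+i\xi}\,p^{1/2-i\xi},$$
with the convention $0^{1/2\pm i\xi}=0$. Then $|H|\le1$, and $H$ is multiplicative under mechanism composition.

**Lemma 1.** *For every pair $(P,Q)$ and every $K>0$,*
$$1-\delta_{P,Q}(K)=\frac{\sqrt K}{2\pi}\int_{\mathbb R}\frac{K^{-i\xi}H(\xi)}{\xi^2+1/4}\,d\xi,\tag{6}$$
$$1-\mathrm{AUC}(\delta_{P,Q})=\frac1{4\pi}\int_{\mathbb R}\frac{|H(\xi)|^2}{\xi^2+1/4}\,d\xi.\tag{7}$$

*Proof.* We have $1-\delta_{P,Q}(K)=\int\min\{q,Kp\}$. Where $pq>0$,
$$\min\{q,Kp\}=\sqrt{Kpq}\;e^{-|z|/2},\qquad z=\log\frac q{Kp}.$$
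Substitute $e^{-|z|/2}=\frac1{2\pi}\int e^{i\xi z}(\xi^2+1/4)^{-1}d\xi$ and apply Fubini's theorem. This gives (6), which is Lewis's formula.

Optimal tests threshold $q/p$. Hence $1-\mathrm{AUC}$ is the probability that a draw from $Q$ has a smaller likelihood ratio than an independent draw from $P$, with ties counted as one half. This probability is
$$\tfrac12\iint\min\{q(\omega)p(\omega'),\,p(\omega)q(\omega')\}.$$
Now apply (6) at $K=1$ to the pair $(P\times Q,\,Q\times P)$, whose transform is $|H|^2$. $\square$

### 3.2 The Exact Bound

**Theorem 1.** *Let $M$ be $\delta$-private, and consider any reversible update process. If $t$ is even, or if $\Pi$ is positive semidefinite on $L^2(\pi)$, then*
$$\bar\delta_t(1)\le\delta^{\otimes t}(1)\qquad\text{and}\qquad\mathrm{AUC}(\bar\delta_t)\le\mathrm{AUC}(\delta^{\otimes t}).$$
*For every symmetric $\delta$ and every even $t$, both bounds are best possible. In particular, $\Delta_t(1)=\delta^{\otimes t}(1)$.*

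*Proof.* Fix $\xi$, and let $F(x,\omega)=m_x(\omega)^{1/2+i\xi}$. This is a unit vector in the complex Hilbert space $L^2(\pi\times\lambda)$. The matrix $\Pi$ acts on the first argument, and by reversibility it is a self-adjoint contraction. The transform of the pair $(Q_t,Q_0)$ is
$$H_t(\xi)=\mathbb E\int F(X_0,\omega)\overline{F(X_t,\omega)}\,d\lambda=\langle F,\Pi^tF\rangle.$$
By the spectral theorem, $H_t(\xi)=\int u^t\,d\nu_\xi(u)$ for a probability measure $\nu_\xi$ on $[-1,1]$ that does not depend on $t$. If $\Pi$ is positive semidefinite, $\nu_\xi$ is supported on $[0,1]$. Under either hypothesis, $u^t$ is convex and nonnegative on the relevant interval. Jensen's inequality gives
$$H_t(\xi)\ge H_1(\xi)^t\ge0\quad\text{for all }\xi.\tag{8}$$

The function $H_1^t$ is the transform of a pair with profile $\bar\delta_1^{\otimes t}$. Inserting (8) into (6) at $K=1$ gives $\bar\delta_t(1)\le\bar\delta_1^{\otimes t}(1)$. Inserting it into (7) gives $\mathrm{AUC}(\bar\delta_t)\le\mathrm{AUC}(\bar\delta_1^{\otimes t})$. Finally, $\bar\delta_1\le\delta$, and therefore $\bar\delta_1^{\otimes t}\le\delta^{\otimes t}$. Sharpness follows from (5). $\square$

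For odd $t$ and an arbitrary process, the triangle inequality gives $\bar\delta_t(1)\le\delta^{\otimes(t-1)}(1)+\delta(1)$.

**Example:** (Gaussian privacy). For $\delta=\delta_G(\cdot,\mu)$, the sharp bounds are $2\Phi(\mu\sqrt t/2)-1$ for the advantage and $\Phi(\mu\sqrt{t/2})$ for the AUC, where $\Phi$ is the standard normal cdf. At $\mu=0.05$ and $t=100$, ordinary group privacy allows an advantage of about $0.988$. Against a random group, the largest possible advantage is about $0.197$.

**Example:** (Approximate privacy). For $(\epsilon,\delta_0)$-DP, the composition theorem of Kairouz et al. (2015) turns the sharp bound on the advantage into $1-(1-\delta_0)^t\big(1-\mathrm{rr}_\epsilon^{\otimes t}(1)\big)$.

### 3.3 The Scope of the Identity

**Remark 1.** Stationarity alone is not enough. Move deterministically around the cycle of $2n$ bit strings obtained by switching the bits on in order and then off in order, from a uniform starting point. Release $\mu$ times the number of ones, plus standard normal noise. With probability at least $1-t/n$, the count changes by exactly $t$. Thus $\bar\delta_t\to\delta_G(\cdot,\mu t)$ as $n\to\infty$, which is the full T-convolution.

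The weight in (6) is positive only at $K=1$. The next result shows that this restriction is real.

**Proposition 1.** *For every $K>0$ with $K\ne1$, there is a symmetric profile for which $\Delta_2(K)>\delta^{\otimes2}(K)$.*

*Proof.* By (1) and symmetry, we may assume $K>1$. Let $\epsilon=\log K$ and use the bit-flip process. The mechanism tosses one public coin. On heads it applies randomized response to every bit, and on tails it releases nothing more. Its profile $\delta$ is the average of $\mathrm{rr}_\epsilon$ and the profile of two identical measures. Both vanish at $K$, while $c=\mathrm{rr}_\epsilon^{\otimes2}(K)>0$. Therefore $\delta^{\otimes2}(K)=c/4$, whereas $\bar\delta_2(K)\to c/2$ as $n\to\infty$. $\square$

## 4 The Full Profile under $(\epsilon,\delta)$-Privacy

The mechanism in Proposition 1 draws a random privacy level and uses it for all records at once. A uniform bound on the privacy loss removes the benefit of doing so. Throughout this section $\epsilon>0$, and the proofs are in Appendix B.

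### 4.1 Reversible Updates

**Theorem 2.** *Let $M$ be $(\epsilon,\delta_0)$-DP, and consider any reversible update process.*

*(i) For $t\ge1$ and $\beta\in(0,1)$, put $\epsilon'=t\epsilon^2/2+\epsilon\sqrt{2t\log(1/\beta)}$. If $\delta_0=0$, then $\bar\delta_t(e^{\epsilon'})\le\beta$. If $\delta_0\le\beta/t$, then $\bar\delta_t(e^{\epsilon'})\le3\beta e^{3\epsilon'/2}$.*

*(ii) Let $t\to\infty$, with $\epsilon\sqrt t\to y\in(0,\infty)$ and $t\delta_0\to0$. For every $K>0$, the supremum of $\bar\delta_t(K)$ over all such mechanisms and processes converges to $\delta_G(K,y)$.*

The value $\epsilon'$ is the one in the usual advanced composition bound. The proof constructs a measure $R$ midway between $Q_0$ and $Q_t$. Read forward in time, the pair $(R,Q_0)$ is close to a composition of $t$ steps, each with half the privacy loss of one update. Read backward, so is the pair $(Q_t,R)$. The T-convolution joins the two halves, and by (3) nothing is lost in the limit.

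The theorem also limits what an output reveals about the whole database. The *$\beta$-approximate max-information* between $X$ and $M(X)$ is at most $\kappa$ if $\delta_{P,Q}(e^\kappa)\le\beta$, where $Q$ is their joint law and $P$ is the product of their marginals (Dwork et al., 2015).

**Corollary 1.** *Let $X\sim\pi$. Suppose some reversible update process has $(X_0,X_t)$ within total variation distance $\beta$ of $\pi\times\pi$. If $M$ is $(\epsilon,\beta/t)$-DP and $\epsilon'\le1$, then the $15\beta$-approximate max-information between $X$ and $M(X)$ is at most $\epsilon'$.*

In this range, rapid mixing can thus replace the independence assumption of Rogers et al. (2016). The chain is used only in the analysis and is never run.

### 4.2 Groups Determined by Independent Coins

Now fix a group of $k$ positions, with two candidate records for each. A uniform sign vector $S\in\{-1,1\}^k$ selects a database $x(S)$, and $x(-S)$ holds the other candidate in every position. Databases that differ in one position are neighbors. By conditioning on the unordered pairs, this setting also covers independent records replaced by independent copies.

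**Theorem 3.** *If $M$ is $(\epsilon,\delta_0)$-DP, then for all $k\ge1$ and $K\ge0$,*
$$\mathbb E\big[\delta_{M(x(-S)),M(x(S))}(K)\big]\le\mathrm{rr}_\epsilon^{\otimes k}(K)+\frac{1+K}{1+e^\epsilon}\,k\delta_0.$$
*For $\delta_0=0$, applying randomized response to each sign gives equality at every $K$.*

## 5 Tails for Log-Concave Profiles

Let $Z$ have an even log-concave density $f=e^{-\psi}$ that is positive on $\mathbb R$. Write $\delta_f(\cdot,\mu)$ for the profile of $(Z,Z+\mu)$, and put
$$h(p)=\big(\mathbb E|\psi'(Z)|^p\big)^{1/p}.$$
We consider all mechanisms satisfying this profile, whether or not they add noise. The following result is proved in Appendix C.

**Theorem 4.** *Fix $y>0$ and $p\ge2$ with $h(p)<\infty$. Let $\Delta_t$ correspond to the profile $\delta_f(\cdot,y/\sqrt t)$, and put $\epsilon_p=y\sqrt p\,h(p)$.*

*(i) If $11\epsilon_p\le p$, then $\Delta_t(e^{11\epsilon_p})\le e^{-p}$ for all $t\ge1$.*

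*(ii) If $h(2p)\le A\,h(p)$, then*
$$\liminf_{t\to\infty}\Delta_t(e^{\epsilon_p/4})\ge(1-e^{-\epsilon_p/4})(4A)^{-2p}.$$

When both hypotheses hold, $\epsilon_p$ is therefore the scale of the privacy loss at probabilities exponentially small in $p$. For a Gaussian profile with parameter $y$, the corresponding scale is $y\sqrt p$. The extra factor $h(p)$ is the cost of a random privacy level shared by all records.

**Example:** (Subbotin profiles). For $\psi(z)=|z|^r/r+\text{const}$ with $r\ge1$, $h(p)$ is of order $p^{1-1/r}$. The hypothesis of (ii) holds with $A$ depending only on $r$, and $\epsilon_p$ is of order $yp^{3/2-1/r}$. For the Laplace profile this is $y\sqrt p$.

**Example:** (Gaussian privacy). Here $h(p)\le\sqrt p$. For $y=\mu\sqrt t\le1/11$, part (i) gives
$$\Delta_t(e^\epsilon)\le e^{-\epsilon/(11y)},\qquad\epsilon\ge22y.$$
By part (ii), the limiting tail is no lighter than exponential in $\epsilon$. The advantage and AUC thus obey the $\mu\sqrt t$ rule exactly, yet no Gaussian profile whose parameter depends only on $\mu\sqrt t$ bounds the whole average group profile.

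## 6 Concluding Remarks

The T-convolution describes group privacy for coordinated changes. For an even number of reversible updates, the worst-case advantage and AUC are given by mechanism composition, whatever the profile. Our guarantees are averages over the data and the updates, so they do not replace worst-case bounds for a particular group. We have not determined $\Delta_t(1)$ exactly for odd $t$, or $\Delta_t(K)$ exactly for general profiles at $K\ne1$. In particular, we do not know whether $\bar\delta_t\le\mathrm{rr}_\epsilon^{\otimes t}$ holds under pure DP for every reversible process at finite $t$.

## A Background Results

We use the following published results.

(a) If $\delta_{P,Q}\le\delta_{P',Q'}$ on $[0,\infty)$, then a single Markov kernel maps $P'$ to $P$ and $Q'$ to $Q$. Consequently, every $f$-divergence is at most as large for the first pair as for the second. This is Blackwell's theorem; see Dong et al. (2022).

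(b) Call $P$ and $Q$ *$\rho$-close* if their Rényi divergences of order $\alpha$, in both directions, are at most $\alpha\rho$ for all $\alpha>1$. If $\log(dQ/dP)$ lies in an interval of length $\epsilon$, the pair is $\epsilon^2/8$-close (Cesar & Rogers, 2021).

(c) The parameter $\rho$ adds under adaptive composition. If $P$ and $Q$ are each $\rho$-close to $R$, they are $4\rho$-close to each other. A $\rho$-close pair has $\delta_{P,Q}\big(e^{\rho+2\sqrt{\rho\log(1/\beta)}}\big)\le\beta$ (Bun & Steinke, 2016).

(d) For martingale differences $D_i$ and $p\ge2$, $\|\sum_iD_i\|_p^2\le(p-1)\sum_i\|D_i\|_p^2$ (Rio, 2009).

We also use a direct consequence of the definition of a profile: moving $P$ and $Q$ each by at most $\gamma$ in total variation changes $\delta_{P,Q}(K)$ by at most $(1+K)\gamma$.

## B Omitted Proofs from Section 4

Put $a=\tanh(\epsilon/2)$, so that $(1+a)/(1-a)=e^\epsilon$ and $1-a=2/(1+e^\epsilon)$. For $\theta\in[-1,1]$, let $\tilde\theta$ denote $\theta$ clipped to $[-a,a]$.

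Call two laws of a sequence of $t$ stages an *$\epsilon$-range pair* if, given the earlier stages, the conditional likelihood ratio of each stage lies in an interval $[u,ue^\epsilon]$ with $u>0$. The endpoint $u$ may depend on the earlier stages. This property is unchanged when the two laws are exchanged.

**Lemma 2.** *Let $M$ be $(\epsilon,\delta_0)$-DP. There are laws $R$ and $\tilde Q_0$ for $(Y,X_0,\dots,X_t)$ such that $R$ is invariant under time reversal and $(R,\tilde Q_0)$ is an $\epsilon$-range pair with $t$ stages. Moreover,*
$$\mathrm{TV}(Q_0,\tilde Q_0)=\mathbb E_{\tilde Q_0}W$$
*for a random variable $W\in[0,1]$ with $\mathbb E_RW\le t\delta_0$.*

*Proof.* Let $c(x,x')=\pi(x)\Pi(x,x')$, and define
$$r(\omega,x,x')=c(x,x')\,\frac{m_x(\omega)+m_{x'}(\omega)}2,\qquad\theta(\omega,x,x')=\frac{m_x(\omega)-m_{x'}(\omega)}{m_x(\omega)+m_{x'}(\omega)},$$
with $0/0=0$. Then $r$ is a probability density that is symmetric in $(x,x')$, and $\theta$ is antisymmetric. Hence
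$$\mathbb E_r|\theta-\tilde\theta|=2\,\mathbb E_r(\theta-a)^+=\sum_{x,x'}c(x,x')\int\big((1-a)m_x-(1+a)m_{x'}\big)^+d\lambda\le(1-a)\delta_0.\tag{9}$$

Let $R_\omega(x,\cdot)$ be the conditional law of $x'$ given $(\omega,x)$ under $r$. To define $R$, draw $(Y,X_0,X_1)\sim r$ as the first stage, and make each later move with the kernel $R_Y$. Given $Y$, the path is a stationary reversible chain. So $R$ is invariant under time reversal, and every triple $(Y,X_{i-1},X_i)$ has law $r$.

Under $Q_0$, the first stage has density $cm_x=r(1+\theta)$, and later moves use $\Pi$. When $m_x(\omega)>0$, the product $R_\omega(x,\cdot)(1+\theta)$ is proportional to $\Pi(x,\cdot)$, so
$$\Pi(x,x')=R_\omega(x,x')\,\frac{1+\theta}{1+b},\qquad b=\mathbb E_r[\theta\mid\omega,x].$$

Define $\tilde Q_0$ by the first-stage density $r(1+\tilde\theta)$ and the kernel $R_\omega(1+\tilde\theta)/(1+\tilde b)$, where $\tilde b=\mathbb E_r[\tilde\theta\mid\omega,x]$. The first-stage density integrates to one by antisymmetry. Since $|\tilde\theta|\le a$, $(R,\tilde Q_0)$ is an $\epsilon$-range pair.

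Let $\ell_i$ be the ratio of the stage-$i$ density of $Q_0$ to that of $\tilde Q_0$. Then $\mathrm{TV}(Q_0,\tilde Q_0)=\mathbb E_{\tilde Q_0}W$, where
$$W=\Big(1-\prod_i\ell_i\Big)^+\le\sum_i(1-\ell_i)^+.$$
Evaluating at $(\omega,x,x')=(Y,X_{i-1},X_i)$, we claim that
$$(1-\ell_i)^+\le\frac{(\tilde\theta-\theta)^++(b-\tilde b)^+}{1-a}.\tag{10}$$

If $i\ge2$ and $m_x(\omega)>0$, then $\ell_i=\frac{1+\theta}{1+\tilde\theta}\cdot\frac{1+\tilde b}{1+b}$. The two factors fall short of one by at most the two terms in (10), because $1+\tilde\theta$ and $1+\tilde b$ are at least $1-a$. For $i=1$ only the first factor is present. If $m_x(\omega)=0$, then $\theta=-1$ almost surely, and the right side of (10) is at least one. This proves the claim.

By Jensen's inequality, $\mathbb E_r(b-\tilde b)^+\le\mathbb E_r(\theta-\tilde\theta)^+$. Thus (9) and (10) give $\mathbb E_R(1-\ell_i)^+\le\delta_0$ for each $i$. $\square$

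The next lemma is a discrete form of the fact that an upper bound on volatility bounds the price of a call option (El Karoui et al., 1998).

**Lemma 3.** *Let $t\to\infty$ with $\epsilon\sqrt t\to y$. For any sequence of $\epsilon$-range pairs $(P,Q)$ with $t$ stages, and any $K>0$,*
$$\limsup\delta_{P,Q}(K)\le\delta_G(K,y/2).$$

*Proof.* Under $P$, the likelihood ratios form a martingale $L_i=L_{i-1}(1+\eta_i)$ with $L_0=1$. Given the past, $\eta_i$ has mean zero and lies in an interval of length at most $e^\epsilon-1$. So $|\eta_i|\le e^\epsilon-1$, and its conditional variance is at most $s^2=(e^\epsilon-1)^2/4$.

Let $C(x,v)=\mathbb E(xe^{\sqrt vN-v/2}-K)^+$, with $N$ standard normal and $\varphi$ its density. Then
$$2\partial_vC=x^2\partial_x^2C=\frac K{\sqrt v}\,\varphi\Big(\frac{\log(x/K)-v/2}{\sqrt v}\Big)\ge0.$$
Fix $v_0>0$. This formula shows that $x^3\partial_x^3C$ and $\partial_v^2C$ are bounded on $x>0$, $v\ge v_0$. Taylor expansion gives, uniformly in that region,
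$$\mathbb E[C(L_i,v)\mid\text{past}]\le C(L_{i-1},v)+s^2\partial_vC(L_{i-1},v)+O(\epsilon^3)=C(L_{i-1},v+s^2)+O(\epsilon^3).$$
Since $(x-K)^+\le C(x,v_0)$, iterating yields
$$\delta_{P,Q}(K)\le C(1,v_0+ts^2)+O(t\epsilon^3).$$
Here $ts^2\to y^2/4$ and $t\epsilon^3\to0$. Finally let $v_0\downarrow0$, noting that $C(1,y^2/4)=\delta_G(K,y/2)$. $\square$

*Proof of Theorem 2.* Let $\tilde Q_t$ be the time reversal of $\tilde Q_0$, and put $\gamma=\mathrm{TV}(Q_0,\tilde Q_0)=\mathrm{TV}(Q_t,\tilde Q_t)$. Then
$$\bar\delta_t(K)\le\delta_{\tilde Q_t,\tilde Q_0}(K)+(1+K)\gamma.\tag{11}$$

By (b), (c) and the invariance of $R$, both $\tilde Q_0$ and $\tilde Q_t$ are $\rho$-close to $R$, with $\rho=t\epsilon^2/8$. If $t\delta_0\le\beta$, Hölder's inequality gives $\gamma\le e^{(\alpha-1)\rho}\beta^{1-1/\alpha}$ for every $\alpha>1$. Choosing $\alpha-1=\sqrt{\log(1/\beta)/\rho}$, we get
$$\gamma\le\beta e^{2\sqrt{\rho\log(1/\beta)}}\le\beta e^{\epsilon'/2}.\tag{12}$$
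If $\delta_0=0$, then $\gamma=0$.

(i) By (c), $\tilde Q_0$ and $\tilde Q_t$ are $t\epsilon^2/2$-close, so their profile at $e^{\epsilon'}$ is at most $\beta$. Now apply (11) and (12).

(ii) Taking $\beta=t\delta_0$ in the first inequality of (12) shows that $\gamma\to0$. By (2), for every $\eta>0$,
$$\delta_{\tilde Q_t,\tilde Q_0}(K)\le\delta_{R,\tilde Q_0}(\eta)+\eta\,\delta_{\tilde Q_t,R}(K/\eta).$$
Time reversal gives $\delta_{\tilde Q_t,R}=\delta_{\tilde Q_0,R}$, so Lemma 3 applies to both terms. Take the limit superior and then the infimum over $\eta$. By (3) and (11), $\limsup\bar\delta_t(K)\le\delta_G(K,y)$ along every sequence of mechanisms and processes. The matching lower bound follows from (4) and (5) with $\delta=\mathrm{rr}_\epsilon$. $\square$

*Proof of Corollary 1.* Let $X'$ be an independent copy of $X$, and let $K=e^{\epsilon'}$. The profile of the product law against the joint law is
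$$\mathbb E\int\big(m_X-K\,\mathbb E[m_{X'}]\big)^+d\lambda\le\mathbb E\big[\delta_{M(X'),M(X)}(K)\big]\le\bar\delta_t(K)+\beta.$$
The first inequality is Jensen's, and the second holds because profiles take values in $[0,1]$. Theorem 2(i) bounds the right side by $(3e^{3/2}+1)\beta\le15\beta$. $\square$

*Proof of Theorem 3.* Let $Q_\pm$ be the law of $(Y,S)$ with $Y\sim M(x(\pm S))$. The quantity to be bounded is $\delta_{Q_-,Q_+}(K)$. The two laws have the same marginal for $Y$. Let $R$ be the product of that marginal and the uniform law $U$ on signs.

As in Steinke et al. (2023), reveal $Y$ first and then the signs in order. Put $\theta_i=\mathbb E_{Q_+}[S_i\mid Y,S_{<i}]$, with the value zero on null histories. The two laws of $(Y,S_{<i})$ given $S_i=\pm1$ are matched mixtures of output laws on neighboring databases, so they satisfy the $(\epsilon,\delta_0)$ inequalities. The calculation in (9), applied in each direction, gives $\mathbb E_{Q_+}|\theta_i-\tilde\theta_i|\le(1-a)\delta_0$.

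Define $d\tilde Q_+/dR=\prod_i(1+S_i\tilde\theta_i)$, and let $\tilde Q_-$ be the image of $\tilde Q_+$ under $S\mapsto-S$. Coupling the signs one at a time gives
$$\mathrm{TV}(Q_\pm,\tilde Q_\pm)\le\tfrac12\sum_i\mathbb E_{Q_+}|\theta_i-\tilde\theta_i|\le\frac{k\delta_0}{1+e^\epsilon}.\tag{13}$$

Let $B_\pm$ be the law of $k$ independent signs with mean $\pm a$. For convex $g$ and $|u|\le a$,
$$g(z(1+u))+g(z(1-u))\le g(z(1+a))+g(z(1-a)),$$
and the right side is again convex in $z$. Backward induction from $g(z)=(z-K)^+$ therefore gives $\delta_{R,\tilde Q_+}\le\delta_{U,B_+}$. By (1) and a change of signs, we also have $\delta_{\tilde Q_-,R}\le\delta_{B_-,U}$. Then (2) yields
$$\delta_{\tilde Q_-,\tilde Q_+}\le\delta_{U,B_+}\bullet\delta_{B_-,U}=\delta_{B_-,B_+}=\mathrm{rr}_\epsilon^{\otimes k}.$$
The equality case of (2) applies because $dU/dB_+$ and $dB_-/dU$ are both strictly decreasing functions of $\sum_iS_i$. Combining this with (13) proves the bound. Randomized response on each sign has profile $\mathrm{rr}_\epsilon^{\otimes k}$ between $S$ and $-S$ for every $S$, which gives the equality. $\square$

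## C Omitted Proofs from Section 5

The following inequality is a form of the argument of Naor et al. (2006).

**Lemma 4.** *For a stationary reversible chain, $p\ge2$, and a real function $g\in L^p(\pi)$,*
$$\|g(X_t)-g(X_0)\|_p\le2\sqrt{pt}\,\|g(X_1)-g(X_0)\|_p.$$

*Proof.* Put $d_i=g(X_i)-g(X_{i-1})$ and $b=\Pi g-g$. Then $g(X_t)-g(X_0)$ is the average of
$$d_1+\sum_{i=2}^t\big(d_i-b(X_{i-1})\big)\qquad\text{and}\qquad d_t+\sum_{i=1}^{t-1}\big(d_i+b(X_i)\big).$$
The first is a sum of $t$ martingale differences, since $\mathbb Ed_1=0$. By reversibility, so is the second when read backward. Each difference has $L^p$ norm at most $2\|d_1\|_p$, and (d) completes the proof. $\square$

*Proof of Theorem 4.* Put $\mu=y/\sqrt t$.

(i) For densities $u$ and $v$, the quantity $\int|u^{1/p}-v^{1/p}|^p$ is an $f$-divergence, because $z\mapsto|z^{1/p}-1|^p$ is convex. The derivative of $f^{1/p}$ has $L^p$ norm $h(p)/p$, so
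$$\|f^{1/p}(\cdot-\mu)-f^{1/p}\|_p\le\mu h(p)/p.$$
By (a), the same bound holds for $\|m_x^{1/p}-m_{x'}^{1/p}\|_p$ whenever $x\simeq x'$.

For almost every $\omega$, the function $g(x)=m_x(\omega)^{1/p}$ lies in $L^p(\pi)$. Apply Lemma 4, raise to the power $p$, and integrate over $\omega$ to get
$$\mathbb E\int\big|m_{X_0}^{1/p}-m_{X_t}^{1/p}\big|^p\,d\lambda\le(2\epsilon_p/p)^p.$$
Where $m_{X_0}>e^\epsilon m_{X_t}$, the integrand is at least $m_{X_0}(1-e^{-\epsilon/p})^p$. Hence
$$\bar\delta_t(e^\epsilon)\le\left(\frac{2\epsilon_p/p}{1-e^{-\epsilon/p}}\right)^p.$$
For $\epsilon=11\epsilon_p\le p$, the denominator is at least $\epsilon/(2p)$. The bound is then at most $(4/11)^p\le e^{-p}$.

(ii) Reflection exchanges the densities $f(w-\mu/2)$ and $f(w+\mu/2)$. The absolute value of an observation therefore has the same law under both. Given that it equals $w$, the sign is a randomized response with parameter $\psi(w+\mu/2)-\psi(w-\mu/2)$.

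Use the bit-flip process with the following mechanism. Draw $Z$ once and publish $|Z+\mu/2|$. Then apply randomized response to every bit, with the corresponding parameter $e_t=|\psi(Z+\mu)-\psi(Z)|$. By the preceding paragraph, neighboring databases have profile exactly $\delta_f(\cdot,\mu)$.

Letting $n\to\infty$ gives $\Delta_t(K)\ge\mathbb E[\mathrm{rr}_{e_t}^{\otimes t}(K)]$. Almost surely, $e_t\sqrt t\to\sigma:=y|\psi'(Z)|$. By (4) and dominated convergence,
$$\liminf_{t\to\infty}\Delta_t(K)\ge\mathbb E\big[\delta_G(K,\sigma)\big]=\mathbb E\big(1-Ke^{-\sigma N-\sigma^2/2}\big)^+,\tag{14}$$
where $N$ is an independent standard normal variable.

The Paley–Zygmund inequality gives
$$\Pr\{|\psi'(Z)|\ge h(p)/2\}\ge(1-2^{-p})^2A^{-2p}.$$
Also, $\Pr\{N\ge\sqrt p\}\ge\varphi(\sqrt p+1)\ge e^{-p-1}/\sqrt{2\pi}$. For $p\ge2$, the product of these two bounds is at least $(4A)^{-2p}$. When both events occur, $\sigma N\ge\epsilon_p/2$. Taking $K=e^{\epsilon_p/4}$ in (14) completes the proof. $\square$

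## References

K. Ball. Markov chains, Riesz transforms and Lipschitz maps. *Geometric and Functional Analysis*, 1992.

M. Bun and T. Steinke. Concentrated differential privacy: Simplifications, extensions, and lower bounds. *TCC*, 2016.

M. Bun, M. Gaboardi, M. Hopkins, R. Impagliazzo, R. Lei, T. Pitassi, S. Sivakumar, and J. Sorrell. Stability is stable: Connections between replicability, privacy, and adaptive generalization. *STOC*, 2023.

M. Cesar and R. Rogers. Bounding, concentrating, and truncating: Unifying privacy loss composition for data analytics. *ALT*, 2021.

R. Cummings, K. Ligett, K. Nissim, A. Roth, and Z. S. Wu. Adaptive learning with robust generalization guarantees. *COLT*, 2016.

J. Dong, A. Roth, and W. J. Su. Gaussian differential privacy. *Journal of the Royal Statistical Society B*, 2022.

C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, and A. Roth. Generalization in adaptive data analysis and holdout reuse. *NeurIPS*, 2015.

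N. El Karoui, M. Jeanblanc-Picqué, and S. Shreve. Robustness of the Black and Scholes formula. *Mathematical Finance*, 1998.

B. Ghazi, P. Kamath, R. Kumar, P. Manurangsi, R. Meka, and C. Zhang. User-level differential privacy with few examples per user. *NeurIPS*, 2023.

P. Glasserman. Privacy profiles under tradeoff composition. OpenReview, id gRvKjXWacu.

P. Kairouz, S. Oh, and P. Viswanath. The composition theorem for differential privacy. *ICML*, 2015.

A. Kontorovich, M. Sadigurschi, and U. Stemmer. Adaptive data analysis with correlated observations. *ICML*, 2022.

A. Lewis. A simple option formula for general jump-diffusion and other exponential Lévy processes. Working paper, 2001.

T. Lyons and W. Zheng. A crossing estimate for the canonical process on a Dirichlet space and a tightness result. *Astérisque*, 1988.

A. Naor, Y. Peres, O. Schramm, and S. Sheffield. Markov chains in smooth Banach spaces and Gromov-hyperbolic metric spaces. *Duke Mathematical Journal*, 2006.

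E. Rio. Moment inequalities for sums of dependent random variables under projective conditions. *Journal of Theoretical Probability*, 2009.

R. Rogers, A. Roth, A. Smith, and O. Thakkar. Max-information, differential privacy, and post-selection hypothesis testing. *FOCS*, 2016.

T. Steinke, M. Nasr, and M. Jagielski. Privacy auditing with one (1) training run. *NeurIPS*, 2023.

M. Tehranchi. A Black–Scholes inequality: Applications and generalisations. *Finance and Stochastics*, 2020.

A. Vedaldi and A. Zisserman. Efficient additive kernels via explicit feature maps. *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 2012.

Y. Zhu, J. Dong, and Y.-X. Wang. Optimal accounting of differential privacy via characteristic function. *AISTATS*, 2022.
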